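# Optimal Linear Convergence for a Class of Highly Nonlinear Least Squares Problems That Need Not Have a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^n\to\mathbb R^m$ be a $C^3$ mapping definable in the structure $\mathbb R_{\rm an,exp}$, and let the second and third derivatives of $f=\frac12\|F\|^2$ grow at most like $\|x\|^p$, $p\ge1$. Training any feed-forward network with logistic or tanh activations on finite data is a problem of this kind. We assume no source condition, no rank condition and no minimizer. For almost every test function $u$, an iteratively regularized Newton method is shown to satisfy $f(x_k)\le f(x)+\frac12q^k\|x-u\|^2+e^{-k/2}$ for all large $k$ and all $x$, where $q=e^{-1/(4p+17)}$. The method is safeguarded by a grid search. Apart from a finite delay, which we do not estimate, each iterate costs one inexact Newton step and one value of $f$. For networks with one hidden layer the training error converges R-linearly to its global infimum, even if the weights diverge. We also prove that no method using values and derivatives of bounded order converges superlinearly on the whole class, and that the order $1/p$ of the exponent is optimal.

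**Key words:** nonlinear least squares, artificial neural networks, iterative regularization, extrapolation, o-minimal structures, lower complexity bounds.

## 1 Introduction

Fitting a nonlinear model to observations leads to the problem

$$\inf\{f(x):x\in\mathbb R^n\},\qquad f(x)=\tfrac12\|F(x)\|^2. \tag{1.1}$$

When $F'$ is degenerate, one usually passes to the Tikhonov functional

$$\Phi_\alpha(x)=f(x)+\tfrac\alpha2\|x-u\|^2,\qquad\alpha>0, \tag{1.2}$$

where the vector $u$ is called the test function. Iterative regularization makes one Newton-type step for each member of a decreasing sequence $\alpha_k$. Its convergence theory rests on source conditions or on restrictions of the nonlinearity of $F$ (see e.g. [1, 9, 11]).

Kangro and Vaarmann [12] proposed this approach for highly nonlinear problems in which computational errors cannot be avoided. Their leading example is the training of sigmoid networks. They proved linear convergence of a damped Gauss-Newton method with approximate inverses and geometrically decreasing $\alpha_k$. Their theorem requires a solution $x^*$ of $F(x)=0$ with

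$$x^*-u=F'^*(x^*)F'(x^*)v,\qquad\|v\|\ \text{small}. \tag{1.3}$$

For networks these hypotheses can fail completely. The residual need not vanish, $F'$ may lose rank, and the infimum in (1.1) may be approached only as the weights tend to infinity [7, 14]. Low-rank tensor approximation has the same defect [19]. We ask whether one inexact step for each value $\alpha_k=q^k$ still suffices, and whether anything faster is possible.

Fast methods are known for several kinds of degenerate solutions. Convergence is superlinear under a Hölderian error bound of order above $1/2$ and a semidefiniteness condition [15], and at isolated roots of corank one [13]. It is nearly linear under fourth-order growth [3]. These results presuppose a solution. A regularized Newton method for networks converges linearly in the limit of infinite width [18]. For a fixed network with diverging weights, the loss along the gradient flow tends to a generalized critical value [14] and the flow converges in direction [4]. We know of no earlier result giving a linear rate towards the global infimum in that situation.

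We work in finite dimensions, with $C^3$ mappings that are definable in $\mathbb R_{\rm an,exp}$ and satisfy a polynomial growth condition of degree $p$. For a logistic or tanh network, $p$ depends only on the depth. The results are as follows.

* For almost every $u$, one extrapolation and one inexact Newton step per iteration follow any branch of stationary points of (1.2) at a linear rate depending only on $p$. The iteration must be started accurately and at a sufficiently small $\alpha$ (Theorem 1).
* With a grid search as a safeguard, no starting condition is needed and the global minimizers are followed (Theorem 2). For almost every $u$, the method matches to within $\varepsilon<1$ the best point of the ball of radius $R\ge1$ about $u$ after $C+(4p+17)\ln(R^2/\varepsilon)$ steps. The constant $C$ does not depend on $R$ or $\varepsilon$, but it depends on the problem and is not estimated.
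* For every method that sees $F$ only through its values and derivatives of bounded order, the class contains a problem on which the logarithmic term is necessary, including the factor $p$ (Theorem 3). These hard problems are not networks.

Several ingredients come from earlier work. Generic anchor points are the basis of probability-one homotopies [2]. Lemma 3 is a quantitative form of generic quadratic growth [6], and its coordinatewise argument is related to [21]. Extrapolation along singular paths is used in power series endgames [13, 17]. Those rely on Puiseux expansions, which our paths need not have. We use instead the continuation theorem of Kaiser and Speissegger [10], which strengthens a theorem of Wilkie [23]. Estimating high-order differences through complex continuation is familiar from the theory of integer-valued functions, to which [23] also contributes. The use of Gaussian measures for lower bounds is standard in information-based complexity [22].

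## 2 Methods and Convergence Theorems

The stationary points of (1.2) solve

$$\Phi_\alpha'(x)=F'^*(x)F(x)+\alpha(x-u)=0. \tag{2.1}$$

If these points tend to infinity as $\alpha\to0$, the previous iterate may be far too poor a starting point for a Newton step. We therefore replace the damping parameter of [12] by an extrapolation order $d_k$ that grows with $k$. Put $\alpha_k=q^k$, $d_k=\lceil k/10\rceil$ and

$$z_k=\sum_{i=1}^{d_k}(-1)^{i+1}\binom{d_k}{i}x_{k-i}, \tag{2.2}$$

$$x_k=z_k-D_k\left[F'^*(z_k)F(z_k)+\alpha_k(z_k-u)\right]+r_k. \tag{2.3}$$

Here $r_k$ represents rounding errors, and $D_k$ approximates the inverse of the full Hessian $M_k=f''(z_k)+\alpha_kI$. We require

$$\|I-D_kM_k\|\le\tfrac13e^{-k/8},\qquad\|r_k\|\le\tfrac13e^{-3k/8}. \tag{2.4}$$

If $M_k$ is singular, $D_k$ is arbitrary.

A set or mapping is called *definable* (in $\mathbb R_{\rm an,exp}$) if it is described by a first-order formula over the reals that uses polynomials, the exponential function, and restrictions of real analytic functions to compact cubes. We use cell decomposition and the following standard facts [5].

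* A definable subset of $\mathbb R$ is a finite union of points and intervals.
* A definable function of one variable is piecewise $C^1$ and monotone.
* The number of isolated points in the members of a definable family of sets is bounded.

Throughout this section $F:\mathbb R^n\to\mathbb R^m$ is definable and of class $C^3$, and

$$\|f''(x)\|+\|f'''(x)\|\le K(1+\|x\|)^p,\qquad p\ge1, \tag{2.5}$$

$$0<\ln(1/q)<\frac1{4p+16}. \tag{2.6}$$

We write $\Phi_k$ for $\Phi_{\alpha_k}$, and $C$ for constants independent of $k$. By (2.6),

$$\alpha_k^{-2-p/2}=o(e^{k/8}),\qquad q^{-t/2}\le e^{t/40}\quad(t\ge0). \tag{2.7}$$

To see that networks are covered, consider one with $L$ layers of weights, logistic or tanh hidden units, and linear, logistic or tanh output units. Let $x$ collect the weights and biases, and let $F$ be the residual on a finite training set. Then $F$ is analytic and definable. The hidden activations and all their derivatives are bounded. By induction on $l$, the derivatives of order $j\ge1$ of the units in layer $l$ are $O((1+\|x\|)^{j(l-1)})$. Also $F=O(1+\|x\|)$, so (2.5) holds with $p=3L-2$. In particular, $q=0.97$ is admissible for every such network with one hidden layer.

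The first lemma takes over the role of the source condition.

**Lemma 1.** *For almost every $u$ there is $\bar\alpha>0$ such that the solutions of (2.1) with $0<\alpha<\bar\alpha$ form finitely many disjoint definable $C^1$ curves $\xi(\alpha)$, called branches. Each branch satisfies $\|\xi(\alpha)\|=O(\alpha^{-1/2})$ as $\alpha\to0$, and*

$$\|\Phi_k''(\xi(\alpha_k))^{-1}\|\le\alpha_k^{-2}\quad\text{for all large }k. \tag{2.8}$$

*Proof.* Equation (2.1) reads $\Psi_\alpha(x)=u$, where $\Psi_\alpha(x)=x+f'(x)/\alpha$. By Sard's theorem, almost every $u$ is a regular value of all $\Psi_{\alpha_k}$. The set of $\alpha$ for which $u$ is a regular value is definable, so it contains an interval $(0,\bar\alpha)$. For these $\alpha$ the solution set is discrete and definable, hence finite. After decreasing $\bar\alpha$, cell decomposition and the implicit function theorem give the branches. Along a branch,

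$$\frac d{d\alpha}\Phi_\alpha(\xi(\alpha))=\tfrac12\|\xi(\alpha)-u\|^2\ge0.$$

Thus $\Phi_\alpha(\xi(\alpha))$ is bounded as $\alpha\to0$, which gives $\|\xi(\alpha)\|=O(\alpha^{-1/2})$.

To prove (2.8), fix a cube $Q=[-a,a]^n$ and indices $i,j$. Write $\Psi=\Psi_{\alpha_k}$ and put

$$\Omega=\{x:\|x\|\le\alpha_k^{-3/4},\ \Psi(x)\in Q,\ \det\Psi'(x)\ne0\},\qquad S_k(u)=\sum_{x\in\Omega,\ \Psi(x)=u}|(\Psi'(x)^{-1})_{ij}|.$$

Let $\Theta$ be the mapping $\Psi$ with its $j$-th component replaced by the $i$-th coordinate of $x$. By Cramer's rule, $(\Psi'^{-1})_{ij}\det\Psi'=\det\Theta'$. Nondegenerate solutions of $\Theta(x)=v$ are isolated, so their number has a bound $N$ independent of $v$ and $k$. Two applications of the area formula give

$$\int_QS_k(u)\,du=\int_\Omega|\det\Theta'|\,dx\le N\operatorname{vol}\Theta(\Omega)\le2N(2a)^{n-1}\alpha_k^{-3/4}.$$

Hence $\sum_k\alpha_kS_k$ is integrable, and $\alpha_kS_k(u)\to0$ for almost every $u\in Q$. For large $k$ the point $\xi(\alpha_k)$ belongs to $\Omega$. Since $\Phi_k''=\alpha_k\Psi'$, and $i,j,a$ were arbitrary, (2.8) follows. □

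Next we need the following consequence of the results of Kaiser and Speissegger.

**Proposition** ([10]). *Let $g$ be a definable function that does not vanish for large $t$. Then, for large $t$,*

$$g(t)=e^{\lambda_0(t)}G\big(e^{-\lambda_1(t)},\dots,e^{-\lambda_r(t)}\big), \tag{2.9}$$

*where $G$ is a convergent real power series with $G(0)\ne0$, the $\lambda_i$ are definable, $\lambda_1,\dots,\lambda_r\to+\infty$, and either $\lambda_0=0$ or $|\lambda_0|\to\infty$. Moreover, if $\lambda_i\neq0$ and $\lambda_i(t)=O(t)$, then $|\lambda_i|$ extends to a holomorphic function on a half-plane $\operatorname{Re}z>a$ that takes no values in $(-\infty,0]$.*

In the numbering of the arXiv version, (2.9) is the description of germs in Section 2 of [10], namely Remark 2.2(3) and Lemma 2.3 composed with an iterated logarithm. The $\pm\lambda_i$ are logarithms of monomials, so their exponential height equals their level (see (E4) and Remark 2.2(1) there). It is therefore at most zero when $\lambda_i=O(t)$, and the last assertion is Corollary 1.6(2)(b).

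Let $\nabla^dg(k)=\sum_{i=0}^d(-1)^i\binom dig(k-i)$ denote the backward difference.

**Lemma 2.** *If $g$ is definable and $g(t)=O(e^{t/40})$ as $t\to\infty$, then $\nabla^{d_k}g(k)=o(e^{-k/4})$.*

*Proof.* The assertion is clear for any function that is $O(e^{-t})$, because the absolute values of the coefficients of $\nabla^d$ sum to $2^d$. So we may assume (2.9).

Each quotient $\lambda_i(t)/t$ has a finite or infinite limit, and $\lambda_0(t)\le t/40+C$. If $\lambda_0/t\to-\infty$, then $g=O(e^{-t})$ and we are done. Otherwise $\lambda_0=O(t)$. Replace by zero each argument $e^{-\lambda_i}$ of $G$ for which $\lambda_i/t\to\infty$. This changes $g$ by $O(e^{-t})$. We may therefore assume that all $\lambda_i$ are $O(t)$.

Let $\lambda$ be the extension of a nonzero $|\lambda_i|$. The limit $\beta$ of $t\lambda'(t)/\lambda(t)$ exists and lies in $[0,1]$. Consequently

$$\lambda(tw)/\lambda(t)\to w^\beta\qquad(t\to\infty)$$

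for real $w>0$. For large $t$ the functions on the left are holomorphic in $\operatorname{Re}w>1/20$ and omit $(-\infty,0]$. By the theorems of Montel and Vitali, the convergence is uniform on the disc $|w-1|\le0.9$. On this disc $0<\operatorname{Re}w^\beta\le1.9$. Hence, for some $c>0$ and all large $t$,

$$c\lambda(t)\le\operatorname{Re}\lambda(z)\le2\lambda(t)\qquad(|z-t|\le0.9t).$$

So the arguments of $G$ are uniformly small on the disc $|z-t|\le0.9t$. The function $g$ is holomorphic there, with $|g(z)|\le Ce^{t/20}$.

Let $d=d_k$. We have $\nabla^dg(k)=g^{(d)}(t)$ for some $t\in[k-d,k]$, and $0.9t\ge0.8k$ for large $k$. Cauchy's estimate and Stirling's formula give

$$|\nabla^dg(k)|\le Ce^{k/20}\frac{d!}{(0.8k)^d}=\exp\Big(\frac k{20}-\frac k{10}\ln(8e)+o(k)\Big).$$

The result follows because $\frac1{10}\ln(8e)-\frac1{20}>0.257$. □

**Theorem 1.** *Let $F$ be definable and $C^3$, and let (2.5) and (2.6) hold. For almost every $u$ there is $k_0$ with the following property. Let $\xi$ be any branch and let $\ell\ge k_0$. If*

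$$\|x_k-\xi(\alpha_k)\|\le e^{-3k/8} \tag{2.10}$$

*holds for $\ell-d_\ell\le k<\ell$, then the iterates defined by (2.2)–(2.4) satisfy (2.10) for all $k\ge\ell$.*

*Proof.* Take $u$ as in Lemma 1 and write $\xi_k=\xi(\alpha_k)$. The sequence $k-d_k=\lfloor0.9k\rfloor$ is nondecreasing. We may thus assume by induction that (2.10) holds for all indices that enter (2.2). With $d=d_k$,

$$z_k-\xi_k=\sum_{i=1}^d(-1)^{i+1}\binom di(x_{k-i}-\xi_{k-i})-\nabla^d\xi_k.$$

The sum has norm at most $2^de^{-3(k-d)/8}=O(e^{-0.268k})$. By Lemma 1 and (2.7), Lemma 2 applies to the components of $\xi(q^t)$. Therefore, for large $k$,

$$\|z_k-\xi_k\|\le e^{-k/4}.$$

In the unit ball about $\xi_k$, the Hessian $\Phi_k''$ has a Lipschitz constant $K_k\le C\alpha_k^{-p/2}$. By (2.7), $\alpha_k^{-2}K_k=o(e^{k/8})$. Together with (2.8) this shows that, for large $k$, the matrix $M_k$ is invertible and $\|M_k^{-1}\|\le2\alpha_k^{-2}$. Taylor's formula gives

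$$\Phi_k'(z_k)=M_k(z_k-\xi_k)+\eta_k,\qquad\|\eta_k\|\le\tfrac12K_ke^{-k/2}.$$

Splitting the error as in [12], we obtain

$$x_k-\xi_k=(I-D_kM_k)(z_k-\xi_k)-(D_kM_k)M_k^{-1}\eta_k+r_k.$$

The first and last terms have norm at most $\frac13e^{-3k/8}$ each. The middle term has norm at most $2\alpha_k^{-2}K_ke^{-k/2}=o(e^{-3k/8})$. This proves (2.10) for $k\ge k_0$. The threshold $k_0$ does not depend on $\ell$ or on the iterates, and there are only finitely many branches. □

We now remove the starting condition and select the best branch.

**Lemma 3.** *For almost every $u$ there is a branch $\xi^*$ such that $\xi^*(\alpha)$ is the unique global minimizer of $\Phi_\alpha$ for all small $\alpha$. For large $k$, the points $\xi_k^*=\xi^*(\alpha_k)$ satisfy*

$$\Phi_k(x)\ge\Phi_k(\xi_k^*)+\alpha_k^2\|x-\xi_k^*\|^2\qquad\text{if }\|x-\xi_k^*\|\le\alpha_k^{-3/4}. \tag{2.11}$$

*Proof.* The functional $\Phi_\alpha$ is coercive, and its values along the branches are finitely many definable functions of $\alpha$. Hence one branch $\xi^*$ consists of global minimizers for all small $\alpha$.

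Put $\Lambda=\alpha_k^{-3/4}$ and consider the convex function

$$V(v)=\max_x\left\{\langle v,x\rangle-\tfrac12\|x\|^2-f(x)/\alpha_k\right\}.$$

Its maximizers are the minimizers of (1.2) with test function $v$ and $\alpha=\alpha_k$. They satisfy $\|x-v\|^2\le2f(v)/\alpha_k$. So on any fixed cube $V$ has Lipschitz constant at most $C\alpha_k^{-1/2}$. On a segment of the cube parallel to the coordinate vector $e_i$, the second derivative of $V$ is therefore a positive measure of mass at most $C\alpha_k^{-1/2}$.

A central second difference with step $t$ is at most $|t|$ times the mass of the corresponding interval of radius $|t|$. By the Hardy–Littlewood maximal inequality and Fubini's theorem, the set of $u$ in a fixed cube for which

$$V(u+te_i)+V(u-te_i)-2V(u)\le\Lambda t^2\qquad(|t|\le1,\ 1\le i\le n) \tag{2.12}$$

fails has measure at most $C\alpha_k^{-1/2}/\Lambda=C\alpha_k^{1/4}$. By the Borel–Cantelli lemma, almost every $u$ satisfies (2.12) for all large $k$.

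Let $\|x-\xi_k^*\|\le\Lambda$ and $\delta=(\Phi_k(x)-\Phi_k(\xi_k^*))/\alpha_k$. The definition of $V$ gives

$$V(u+te_i)\ge V(u)-\delta+t\langle x,e_i\rangle,\qquad V(u-te_i)\ge V(u)-t\langle\xi_k^*,e_i\rangle.$$

Put $w=\langle x-\xi_k^*,e_i\rangle$ and $t=w/(2\Lambda)$. Then (2.12) yields $\delta\ge w^2/(4\Lambda)$. Choosing the best $i$, we get $\delta\ge\|x-\xi_k^*\|^2/(4n\Lambda)$, which implies (2.11) for large $k$.

Two global minimizers of $\Phi_k$ are at distance $O(\alpha_k^{-1/2})$, so (2.11) gives uniqueness for large $k$. The set of $\alpha$ with a unique minimizer is definable, and hence contains all small $\alpha$. □

For $j\ge1$ let $g_j$ minimize $\Phi_j$ on the finite grid

$$\Gamma_j=\left\{x\in e^{-j}\mathbb Z^n:\ \|x-u\|\le(2f(u)/\alpha_j)^{1/2}+\sqrt n\right\}.$$

The *safeguarded method* keeps a list of iterates, which initially consists of $x_0=u$. Each *round* has three parts.

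1. Append the next iterate, computed by (2.2)–(2.4).
2. Evaluate $f$ at one further grid point, running through $\Gamma_1,\Gamma_2,\dots$ in order.
3. If this completes $\Gamma_j$ and $\|x_j-g_j\|>2e^{-3j/8}$, restart with the list $u,g_1,\dots,g_j$.

Each grid takes at least one round, so $x_j$ is available in part 3. The grid search soon lags far behind the iteration. It only checks old iterates and supplies starting values.

**Theorem 2.** *Let $F$ be definable and $C^3$, and let (2.5) and (2.6) hold. For almost every $u$ the safeguarded method restarts only finitely often. Thus there is $t_0$ such that the final value of $x_k$ is obtained within $k+t_0$ rounds. For all large $k$ it satisfies $\|x_k-\xi_k^*\|\le3e^{-3k/8}$ and*

$$f(x_k)\le f(x)+\tfrac12q^k\|x-u\|^2+e^{-k/2}\qquad\text{for every }x\in\mathbb R^n. \tag{2.13}$$

*Proof.* The grid $\Gamma_j$ has a point within $\sqrt n\,e^{-j}$ of $\xi_j^*$. Since $\Phi_j'(\xi_j^*)=0$, condition (2.5) gives

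$$\Phi_j(g_j)-\Phi_j(\xi_j^*)\le C\alpha_j^{-p/2}e^{-2j}.$$

For large $j$, inequality (2.11) applies to all points of $\Gamma_j$. Hence $\|g_j-\xi_j^*\|^2\le C\alpha_j^{-2-p/2}e^{-2j}$. By (2.7) there is $j_1\ge1$ such that

$$\|g_j-\xi_j^*\|\le e^{-3j/8}\qquad(j\ge j_1). \tag{2.14}$$

Suppose a restart occurs at an index $j$ so large that $\ell=j+1$ satisfies $\ell\ge k_0$ and $\ell-d_\ell\ge j_1$. Then Theorem 1 applies to the new list. By (2.10) and (2.14), every later test is passed. So the number of restarts is finite.

From some round on, one iterate is therefore added per round, no iterate is changed, and every test is passed. The tests and (2.14) give $\|x_k-\xi_k^*\|\le3e^{-3k/8}$ for all large $k$. Finally, for large $k$ and every $x$,

$$f(x_k)\le\Phi_k(x_k)\le\Phi_k(\xi_k^*)+C\alpha_k^{-p/2}e^{-3k/4}\le\Phi_k(x)+e^{-k/2}.\qquad\square$$

The choice $q=e^{-1/(4p+17)}$ in (2.13) gives the step count stated in the Introduction. Let $f_*=\inf f$.

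**Corollary 1.** *Under the assumptions of Theorem 2, for almost every $u$ we have $f(x_k)\to f_*$, and the following hold.*

(a) *If $f_*$ is attained, then $f(x_k)-f_*=O(q^k)$ and $x_k$ converges to a global minimizer $x^*$ nearest to $u$. If in addition $F$ is analytic, then $\|x_k-x^*\|=O(q^{\gamma k})$ for some $\gamma>0$.*

(b) *If $F$ is polynomial, or is the residual of a network as above with one hidden layer, then $f(x_k)-f_*=O(q^{\gamma k})$ for some $\gamma>0$, whether or not $f_*$ is attained.*

*In both cases $\gamma$ depends on the problem.*

*Proof.* The convergence $f(x_k)\to f_*$ and the first estimate in (a) follow from (2.13).

If the set $S$ of minimizers is nonempty, then $\|\xi^*(\alpha)-u\|\le\operatorname{dist}(u,S)$. The bounded definable curve $\xi^*$ has a limit $x^*$, which is thus a point of $S$ nearest to $u$. If $F$ is analytic, $\xi^*$ is defined by minimizing an analytic function over a fixed compact ball. It is then subanalytic and has a Puiseux expansion at $\alpha=0$ [5]. This proves (a).

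For (b) it suffices to find $\theta>0$ such that

$$\min_{\|x\|\le R}f(x)-f_*=O(R^{-\theta}), \tag{2.15}$$

and then to use (2.13) with $R=q^{-k/(2+\theta)}$. For polynomial $F$ the left side of (2.15) is semialgebraic and tends to zero, so (2.15) holds.

For a network, let $Z_i(x)$ be the inputs of the output units at all training points, and put $\zeta_i=Z_i/(1+|Z_i|)$. Along some minimizing sequence the vector $\zeta$ tends to a limit $\zeta^*$. As a function of $\zeta$, the error $f$ is Lipschitz near $\zeta^*$ and has the limit $f_*$ there. Indeed, $|\zeta_i^*|<1$ for a linear output unit, and a logistic or tanh output is a Lipschitz function of $\zeta_i\in(-1,1)$.

Replace each weight or bias $w$ of the first layer by $v=e^w$. Then $\zeta$ is definable in the real field with real power functions. In this structure every definable function of one variable is eventually zero or asymptotic to a multiple of a power [16]. Let $\omega(R)$ be the minimum of $\|\zeta-\zeta^*\|$ when all $v$ lie in $[1/R,R]$ and all second-layer parameters lie in $[-R,R]$. Since $\omega(R)\to0$, we get $\omega(R)=O(R^{-\theta})$ for some $\theta>0$. The corresponding points $x$ have norm $O(R)$, and (2.15) follows. □

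## 3 Lower Bound Theorem

Near a regular solution Newton's method converges quadratically, so one might hope to improve on the linear rate. We show that this is impossible on the class of Section 2, already for two equations in two unknowns.

A *method of order $\nu$* chooses points $x_1,x_2,\dots$ and receives $F$ and its derivatives up to order $\nu$ at each of them. Each point is an arbitrary Borel function of the earlier answers and of a random seed. Any output of the method is counted among these points.

**Theorem 3.** *Let $p\ge1$. For every method of order $\nu$ there is a definable $C^\infty$ mapping $F:\mathbb R^2\to\mathbb R^2$ that satisfies (2.5) and $\min_{\|x\|\le R}\|F(x)\|=O(1/R)$, and for which, with probability at least $2/3$,*

$$\|F(x_k)\|\ge\tfrac12\exp\left(-5000(\nu+1)k/p\right)\qquad\text{for all }k\ge1. \tag{3.1}$$

*The mapping $F$ can be taken real analytic if the $k$-th answer may contain an adversarial error of size $O(\exp(-2^k))$.*

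On these problems, (2.13) with $q=e^{-1/(4p+17)}$ gives $\|F(x_k)\|=O(\exp(-k/(16p+68)))$. The safeguarded method has order two and uses three points per round. Its exponent is therefore optimal up to an absolute factor.

The proof uses a property of exponential polynomials with the maximal number of real zeros.

**Lemma 4.** *Let $b_1,\dots,b_N$ lie in a compact interval $B$ of positive length, and let $w_1,\dots,w_{N-1}$ be real. Repetitions are allowed. There is a probability measure $\mu$ on $B$ such that*

$$E(z)=\prod_{l=1}^{N-1}(z-w_l)\int_Be^{-\beta z}\,d\mu(\beta) \tag{3.2}$$

*satisfies $\prod_{i=1}^N(d/dz+b_i)E=0$.*

*Proof.* First let the $b_i$ be distinct and the $w_l$ be distinct, and put $w_N=z$. The Harish-Chandra–Itzykson–Zuber formula [8] states that

$$\det(e^{-b_iw_l})=c_N\prod_{i<j}(b_j-b_i)\prod_{l<j}(w_j-w_l)\int_{U(N)}\exp\Big(-\sum_{i,l}b_iw_l|U_{il}|^2\Big)dU,$$

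where $c_N\ne0$ and $dU$ is Haar measure on the unitary group. The left side is a linear combination of the functions $e^{-b_iz}$. In the exponent on the right, the coefficient of $-z$ is $\sum_ib_i|U_{iN}|^2\in B$. So the integral is the Laplace transform of a nonzero positive measure on $B$, which we normalize.

The general case follows by approximation. Probability measures on $B$ are weakly compact, and the differential equation is preserved under locally uniform convergence. □

*Proof of Theorem 3.* We hide a narrow valley along a random curve.

*The family of problems.* Let $\gamma_{ab}$, $0\le a\le b$, be independent standard normal variables, and put

$$\psi(\tau)=\sum_{0\le a\le b}\gamma_{ab}\tau^ae^{-b\tau},\qquad\tau\ge1.$$

Almost surely the series $\varphi(X,Y)=\sum\gamma_{ab}X^aY^{b-a}$ converges in the unit bidisc. We have $\psi(\tau)=\varphi(\tau e^{-\tau},e^{-\tau})$, with both arguments in $[0,1/e]$. Hence $\psi$ is analytic, definable, and bounded together with each of its derivatives.

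For $x=(s,y)$ define

$$\rho=(1+s^2)^{1/2},\qquad\tau=\left(1+\tfrac p6\ln\rho\right)^{1/2},\qquad t=e^{2\tau^2}(y-\psi(\tau)),\qquad F(x)=\left(\chi(t),\,1/\rho\right).$$

In the $C^\infty$ case, $\chi(t)=1-\exp(t^2/(t^2-1))$ for $|t|<1$ and $\chi(t)=1$ otherwise. In the analytic case, $\chi=\tanh^2$.

Since $e^{2\tau^2}=e^2\rho^{p/3}$, each derivative of $t$ with respect to $x$ is $O(|t|+e^{2\tau^2})$. Therefore, for $j\ge0$,

$$\|D_x^j(1-\chi(t))\|\le C_j(|t|+e^{2\tau^2})^je^{-2|t|}. \tag{3.3}$$

The right side is $O(\rho^{jp/3})$, so (2.5) holds. On the curve $y=\psi(\tau)$ we have $\|F\|=1/\rho$, which gives the bound $O(1/R)$.

*An auxiliary answering rule.* For a finite set $W\subset[1,\infty)$, let $\sigma(\tau,W)$ be the conditional standard deviation of $\psi(\tau)$ given the values $\psi^{(i)}(w)$, $w\in W$, $0\le i\le\nu$. By orthogonal projection in $\ell^2$,

$$\sigma(\tau,W)\ge|E(\tau)|\Big(\sum c_{ab}^2\Big)^{-1/2} \tag{3.4}$$

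for each nonzero finite real sum $E(z)=\sum_{a\le b}c_{ab}z^ae^{-bz}$ having zeros of multiplicity at least $\nu+1$ on $W$.

Start with $W_0=\emptyset$, and let $\tau_k,y_k,t_k$ be the quantities belonging to $x_k$. Call the $k$-th query *blind* if

$$\sigma(\tau_k,W_{k-1})\ge8^ke^{-\tau_k^2}. \tag{3.5}$$

Answer a blind query as if $F$ were $(1,1/\rho)$, and put $W_k=W_{k-1}$. Answer any other query correctly, and put $W_k=W_{k-1}\cup\{\tau_k\}$.

Under this rule, $x_k$ depends on $\psi$ only through its derivatives of order at most $\nu$ on $W_{k-1}$. Conditionally on these and on the seed, $\psi(\tau_k)$ is normal with standard deviation $\sigma(\tau_k,W_{k-1})$. This follows by successive conditioning, since each node is determined by the seed and the earlier observations (cf. [22]). The probability that the $k$-th query is blind and $|y_k-\psi(\tau_k)|<2^ke^{-\tau_k^2}$ is thus at most $4^{-k}$.

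These probabilities sum to at most $1/3$. By Fubini's theorem we can fix $\psi$ so that, with probability at least $2/3$ over the seed, every blind query satisfies

$$|t_k|\ge2^ke^{\tau_k^2}.$$

We work on this event from now on. In the $C^\infty$ case all answers are then exact, so the run coincides with the true run on $F$. In the analytic case $e^{2\tau_k^2}\le t_k^2$ at a blind query, and (3.3) bounds the error of the answer by $Ce^{-|t_k|}\le C\exp(-2^k)$. In both cases $\|F(x_k)\|\ge1/2$ at every blind query.

*The remaining queries advance slowly.* Fix $k$ and put

$$J=\lfloor\sqrt{(\nu+1)k}\rfloor+1,\qquad N=J^2,\qquad T=7J.$$

We claim that $W_k\subset[1,2T]$.

Let $\mathcal Z$ list the points of $W_k\cap[1,2T]$, each $\nu+1$ times. Then $|\mathcal Z|\le N-1$. By Chebyshev's bound for monic polynomials, there is $\tau_*\in[T,2T]$ with

$$\prod_{w\in\mathcal Z}\frac{|\tau_*-w|}{3T}\ge12^{-|\mathcal Z|}\ge12^{-N}. \tag{3.6}$$

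Each factor is at most one, so the bound $12^{-N}$ also holds for every sublist.

Suppose the claim fails. Let $j\le k$ be the first query that is not blind and has $\tau_j\ge\tau_*$. Then $W_{j-1}\subset[1,\tau_*)$. Form $w_1,\dots,w_{N-1}$ by listing each point of $W_{j-1}$ exactly $\nu+1$ times and filling up with zeros. Apply Lemma 4 with $B=[J,2J]$ and the exponents $J,\dots,2J-1$, each taken $J$ times. The function (3.2) then has the form

$$E(z)=P(z,e^{-z}),\qquad P(z,\omega)=\sum_{0\le a<J\le b<2J}c_{ab}z^a\omega^b.$$

Since $\tau_j\ge\tau_*\ge T$, inequality (3.6) gives

$$E(\tau_j)\ge36^{-N}(3T)^{N-1}e^{-2J\tau_j}. \tag{3.7}$$

To bound the coefficients, fix $\theta\in[0,2\pi)$ and consider the $J$ points $\mathrm i(\theta+2\pi l)$, $0\le l<J$. They have modulus at most $T$, so $|E|\le(3T)^{N-1}$ at these points by (3.2). There $E$ agrees with the polynomial $P(\cdot,e^{-\mathrm i\theta})$, which has degree less than $J$. The points are at least $2\pi$ apart and lie within $2\pi(J+1)$ of every point of the unit circle. Lagrange's formula gives

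$$|P(z,e^{-\mathrm i\theta})|\le(J+1)^J(3T)^{N-1}\qquad(|z|=1).$$

By Parseval's identity, the same bound holds for $(\sum c_{ab}^2)^{1/2}$. From (3.4) and (3.7) we obtain

$$\sigma(\tau_j,W_{j-1})\ge36^{-N}(J+1)^{-J}e^{-2J\tau_j}\ge\exp(-2J\tau_j-5J^2).$$

Since $\tau_j\ge7J$ and $J^2>k$,

$$\tau_j^2-2J\tau_j-5J^2\ge30J^2>j\ln8.$$

So the $j$-th query satisfies (3.5) and is blind. This contradiction proves the claim.

If the $k$-th query is not blind, it follows that

$$\tfrac p6\ln\rho\le\tau_k^2\le196J^2\le784(\nu+1)k.$$

As $\|F(x_k)\|\ge1/\rho$, inequality (3.1) holds in this case too. □

## 4 Concluding Remarks

The tolerances (2.4) allow an implementation with first derivatives only. In the proof of Theorem 1 we have $\|M_k^{-1}\|(1+K_k)=o(e^{k/8})$. Hence, for large $k$, one may use gradients with error $O(e^{-k/2})$ and form $M_k$ from their forward differences with step $e^{-k/4}$. The proofs of Theorems 1 and 2 use only that $f$ is nonnegative, definable, $C^3$ and satisfies (2.5). They therefore apply to other loss functions with these properties.

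The upper bounds are asymptotic. We give no estimate of $k_0$ or $t_0$, and the method does not certify that its last restart has occurred. The delay must be expected to be large in general, since approximate training of even one sigmoidal neuron is NP-hard [20]. Theorem 2 shows that the cost of the global search is paid once and does not grow with the accuracy required.

For deeper networks without a minimizer, we claim no rate for $f(x_k)-f_*$ beyond (2.13). That rate depends on how large the weights must be to approach the infimum. Theorem 3 does not exclude faster methods that exploit the explicit formula of a particular network. Finally, our arguments are finite-dimensional, so the Hilbert space theorem of [12] is not a special case of ours.
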